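\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\CW}{C_{\mathsf{Wyner}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{R\'enyi Common Information of Orders in $[0,2]$\\ for Finite Alphabets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

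\begin{abstract}
Yu and Tan stated that, for finite alphabets, the normalized and unnormalized R\'enyi common informations of every order in $(0,2]$ equal Wyner's common information, with exponentially small error at all larger rates. We give a short, self-contained proof for orders in $(0,1]$, together with the exponential strong converse under total variation. The converse rests on one separating hyperplane and a one-letter inequality that extends to $n$ letters by summation. For orders in $(1,2]$ the statement is false in general, and its authors have replaced it by upper and lower bounds. For these orders we prove that their upper bound is the exact value, using the same separation lemma and a recent coupling of Yu. We thus prove the original statement for every source and order for which it is true, and its correct form otherwise.
\end{abstract}

\section{Introduction}

Does the cost of generating correlated sequences at two separate terminals depend on how the error is measured? For a target distribution $\pi=\pi_{XY}$ on a finite alphabet, with the error measured by normalized relative entropy, Wyner~\cite{Wyner} found the least rate of shared randomness to be
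\begin{equation}
\CW:=\min_{P_{WXY}:\;P_{XY}=\pi,\;X-W-Y}I(XY;W).\label{eq:wyner}
\end{equation}
Yu and Tan~\cite{YT18} posed the question for R\'enyi divergences of order $1+s\in[0,2]$. Their Theorem~1 asserts that the least rate is $0$ for $s=-1$, that it is $\CW$ for $s\in(-1,1]$, and that in the latter case the divergence can be made exponentially small at every larger rate.

That theorem cannot be proved as printed, because it is false for $s\in(0,1]$. In a correction~\cite{YT20}, Yu and Tan kept the case $s\le0$ and gave upper and lower bounds for $s\in(0,1]$. Yu then proved that the upper bound is tight for doubly symmetric binary sources~\cite{Yu24}, and that its analogue of order $\infty$ is tight for all sources on finite alphabets~\cite{Yu26}. The monograph~\cite{YT22} surveys the subject.

The hard part of the surviving statement is the converse for $s\in(-1,0)$. In~\cite{YT18} it is deduced from an exponential strong converse under the total variation (TV) distance, which is proved by Oohama's method~\cite{Oohama}. That proof uses an information-spectrum bound, recursively tilted distributions, a cardinality bound, and two limiting arguments for a penalized form of~\eqref{eq:wyner}. We know of no shorter published proof. Tyagi and Watanabe~\cite{TW} shortened arguments of this kind for other problems. Their recipe still changes the measure, replaces the lost Markov chain by a penalty, single-letterizes the penalized expression, and then removes the penalty.

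\subsection{Main Contributions}

Our main contribution is a direct proof of the exponential strong converse, and hence of the converse for $s\in(-1,0]$. Given the common message and the past outputs, the next pair of outputs has a product distribution. A one-letter moment bound that holds for all product distributions can therefore be applied $n$ times in succession. A separating hyperplane supplies the right bound. The measure is never changed, so the Markov chain stays exact, and no penalty, tilting or cardinality bound is needed.

The hyperplane is a form of Witsenhausen's dual description of $\CW$~\cite{Wit}, developed further by Braun, Jain, Lee and Pokutta~\cite{BJLP}. Moving the order slightly away from one to get an exponential converse goes back to Arimoto~\cite{Arimoto}. Dual functional inequalities are used for other strong converses by Liu, van Handel and Verd\'u~\cite{LHV}.

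We also determine the correct value for $s\in(0,1]$ and all finite alphabets: it is the upper bound of~\cite{YT20}. We have not found this stated elsewhere, but the essential tool, the opposite-order coupling, is due to Yu~\cite{Yu26}. What we add is that the relative entropy term present at finite orders also splits into one-letter terms under his coupling.

The achievability proofs condense known arguments: the random coding bound of Hayashi~\cite{Hayashi} and of Yu and Tan~\cite{YT19}, and the truncated codes of~\cite{YT18,YT20}. We prove everything that we use from these works. The facts taken without proof are textbook ones: finite-dimensional convexity, basic properties of entropy and couplings, the inequalities of Jensen, H\"older, Hoeffding and Pinsker, two bounds on types, and the monotonicity of the R\'enyi divergence.

\subsection{Notation}

Alphabets are finite and logarithms are natural. We write $\calZ=\calX\times\calY$ and $z=(x,y)$. For a distribution $\mu$ and a function $g$, let
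\[
\ip{\mu}{g}:=\sum_{z\in\supp(\mu)}\mu(z)g(z),\qquad g_n(z^n):=\sum_{i=1}^n g(z_i).
\]
The entropy of $\mu$ is $H(\mu)$. The TV distance is $|P-Q|=1-\sum_a\min\{P(a),Q(a)\}$. For $s\ge-1$, $s\neq0$, the R\'enyi divergence is
\[
D_{1+s}(P\|Q):=\frac1s\log\sum_{a\in\supp(P)}P(a)^{1+s}Q(a)^{-s},
\]
and $D_1=D$ is the relative entropy. For $s\ge0$ it is infinite unless $\supp(P)\subseteq\supp(Q)$. It is nondecreasing in $s$~\cite{EH}.

Let $\calK$ be the set of product distributions $p\times q$ on $\calX\times\calY$, and let $\calK_\pi$ consist of those supported in $\supp(\pi)$. Both sets are compact. A \emph{decomposition} of $\pi$ is a finite mixture $\pi=\sum_w\lambda_w\mu_w$ with $\lambda_w>0$ and $\mu_w\in\calK$. Its components necessarily lie in $\calK_\pi$. Decompositions are the feasible points of~\eqref{eq:wyner}, so
\begin{equation}
\CW=\min\sum_w\lambda_wD(\mu_w\|\pi)=H(\pi)-\max\sum_w\lambda_wH(\mu_w),\label{eq:decomp}
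\end{equation}
with both extrema taken over decompositions.

\subsection{Problem Formulation}

A \emph{code} of blocklength $n$ and size $N$ consists of distributions $P_m=P_{X^n|M=m}\times P_{Y^n|M=m}$ for $m=1,\dots,N$. The message $M$ is uniform, so the output distribution is
\[
P:=\frac1N\sum_{m=1}^NP_m .
\]
The code has \emph{rate} $R>0$ if $N=\lfloor\e^{nR}\rfloor$. In that case $\frac12\e^{nR}\le N\le\e^{nR}$.

The \emph{unnormalized R\'enyi common information} $T_{1+s}(\pi)$ is the infimum of the rates at which some sequence of codes has $D_{1+s}(P\|\pi^n)\to0$. The \emph{normalized} version $\widetilde T_{1+s}(\pi)$ requires only $\frac1nD_{1+s}(P\|\pi^n)\to0$. Thus $\widetilde T_{1+s}(\pi)\le T_{1+s}(\pi)$.

\section{Main Results}

For $\mu\in\calK_\pi$, let $\calC(\mu)$ be the set of distributions on $\calX\times\calY$ with the same two marginals as $\mu$. Each of them is supported in the rectangle $\supp(\mu)$. For $s>0$ define
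\begin{align}
\psi_s(\mu)&:=\max_{\nu\in\calC(\mu)}\Big\{\Big\langle\nu,\log\frac{\mu}{\pi}\Big\rangle-\frac1sD(\nu\|\mu)\Big\},\label{eq:psi}\\
\Gamma_{1+s}&:=\min\sum_w\lambda_w\psi_s(\mu_w),\label{eq:Gamma}
\end{align}
where the minimum is over decompositions of $\pi$. This is the quantity $\Gamma^{\mathrm{UB}}_{1+s}$ of~\cite{YT20}. The function $\psi_s$ is continuous (Appendix~\ref{app:cont}), so the extrema in \eqref{eq:decomp} and \eqref{eq:Gamma} are attained, by Lemma~\ref{lem:sep} below.

\begin{thm}[R\'enyi Common Informations]\label{thm:main}
For every distribution $\pi$ on a finite alphabet $\calX\times\calY$,
\begin{equation}
T_{1+s}(\pi)=\widetilde T_{1+s}(\pi)=
\begin{cases}
0,&s=-1,\\
\CW,&s\in(-1,0],\\
\Gamma_{1+s},&s\in(0,1].
\end{cases}\label{eq:main}
\end{equation}
At every rate above this value, there are codes for which $D_{1+s}(P\|\pi^n)$ tends to zero at least exponentially fast in $n$.
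\end{thm}

For $s\le0$ this is the statement of~\cite[Theorem~1]{YT18}. The next result says exactly when the rest of that statement holds.

\begin{cor}\label{cor:equal}
Let $s\in(0,1]$. Then $T_{1+s}(\pi)=\widetilde T_{1+s}(\pi)\ge\CW$. Equality holds if and only if some decomposition attaining $\CW$ is such that the matrix $\pi$ has rank one on each rectangle $\supp(\mu_w)$. In particular, the inequality is strict whenever $\pi$ has full support and is not a product distribution.
\end{cor}

\begin{rem}
As a criterion for $\Gamma_{1+s}=\CW$, the rank-one condition is due to Yu and Tan~\cite[Lemma~1]{YT20}. Theorem~\ref{thm:main} turns it into a criterion for the operational quantities.
\end{rem}

The converse for $s\le0$ comes from the following theorem, which is~\cite[Theorem~2(iii)]{YT18}.

\begin{thm}[Exponential Strong Converse under the TV Distance]\label{thm:tv}
Let $\pi$ be a distribution on a finite alphabet and let $R<\CW$. There is $c>0$ such that, for every $n$, every code of size $N\le\e^{nR}$ satisfies
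\[
|P-\pi^n|\ge1-2\e^{-cn}.
\]
\end{thm}

\begin{rem}
For $R>\CW$, Theorem~\ref{thm:main} at $s=0$ and Pinsker's inequality give codes with exponentially small TV distance. So the remaining parts of~\cite[Theorem~2]{YT18} follow as well.
\end{rem}

Section~\ref{sec:tv} proves Theorem~\ref{thm:tv}. For Theorem~\ref{thm:main}, we bound $\widetilde T_{1+s}$ from below in Section~\ref{sec:conv} and $T_{1+s}$ from above in Appendix~\ref{app:ach}. The whole proof for $s\le0$ consists of Sections~\ref{sec:tv} and~\ref{sec:low} and Appendix~\ref{app:low}. Corollary~\ref{cor:equal} is proved in Appendix~\ref{app:cor}.

\section{The Proof of Theorem \ref{thm:tv}}\label{sec:tv}

We first replace a minimum over decompositions by a linear bound.

\begin{lem}\label{lem:sep}
Let $\calL$ be $\calK$ or $\calK_\pi$, and let $F:\calL\to\bbR$ be continuous. Then $\sum_w\lambda_wF(\mu_w)$ attains a minimum $F^*$ over the decompositions of $\pi$. For every $r<F^*$ there is $g:\calZ\to\bbR$ such that
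\[
\ip{\pi}{g}>r\qquad\text{and}\qquad\ip{\mu}{g}<F(\mu)\quad\text{for all }\mu\in\calL .
\]
\end{lem}

\begin{IEEEproof}
The graph of $F$ is a compact subset of $\bbR^{\calZ}\times\bbR$, so its convex hull $\calG$ is compact. We have $(\pi,u)\in\calG$ exactly when $u=\sum_w\lambda_wF(\mu_w)$ for some decomposition. Decompositions exist, since point masses are products. Hence $F^*$ is attained and $(\pi,r)\notin\calG$. Strict separation gives $a,b\in\bbR$ and $h\in\bbR^{\calZ}$ with
\[
au+\ip{\mu}{h}>b>ar+\ip{\pi}{h}\qquad\text{for all }(\mu,u)\in\calG .
\]
The choice $(\mu,u)=(\pi,F^*)$ shows that $a>0$. Take $g=(b-h)/a$.
\end{IEEEproof}

The next lemma is the key step.

\begin{lem}\label{lem:key}
Suppose that $g:\calZ\to\bbR$ satisfies $\ip{\mu}{g}<-H(\mu)$ for all $\mu\in\calK$. Then there is $t\in(0,\frac12]$ such that every code, of any blocklength $n$ and size $N$, satisfies
\begin{equation}
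\sum_{z^n}P(z^n)^{1-t}\e^{tg_n(z^n)}\le N^t.\label{eq:key}
\end{equation}
\end{lem}

\begin{IEEEproof}
\emph{One letter.} Let $\Phi(t,\mu)=\sum_z\mu(z)^{1-t}\e^{tg(z)}$. Then $\Phi(0,\mu)=1$ and
\[
\frac{\partial\Phi}{\partial t}(t,\mu)=\sum_{z\in\supp(\mu)}\mu(z)^{1-t}\e^{tg(z)}\big(g(z)-\log\mu(z)\big).
\]
This derivative is continuous on $[0,\frac12]\times\calK$, because $u^{1-t}\le\sqrt u$ for $u\in[0,1]$ and $\sqrt u\log u\to0$ as $u\downarrow0$. At $t=0$ it equals $\ip{\mu}{g}+H(\mu)<0$. By compactness it is negative on $[0,t]\times\calK$ for some $t\in(0,\frac12]$. For this $t$,
\begin{equation}
\sum_z\mu(z)^{1-t}\e^{tg(z)}\le1\qquad\text{for all }\mu\in\calK.\label{eq:one}
\end{equation}

\emph{One message.} Under $P_m$, the sequences $X^n$ and $Y^n$ are independent. So for every past $z^{i-1}$ of positive probability, the distribution $P_m(z_i|z^{i-1})=P_m(x_i|x^{i-1})P_m(y_i|y^{i-1})$ belongs to $\calK$. Summing over $z_n,z_{n-1},\dots,z_1$ in turn, and using \eqref{eq:one} each time, gives
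\[
\sum_{z^n}P_m(z^n)^{1-t}\e^{tg_n(z^n)}\le1 .
\]

\emph{All messages.} The function $u\mapsto u^{1-t}$ is subadditive, so $P^{1-t}\le N^{t-1}\sum_mP_m^{1-t}$ pointwise. This proves \eqref{eq:key}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tv}]
Choose $\delta>0$ with $R+\delta<\CW$. Apply Lemma~\ref{lem:sep} to $F=-H$ on $\calK$, for which $F^*=\CW-H(\pi)$ by \eqref{eq:decomp}, with $r=R+\delta-H(\pi)$. The resulting $g$ satisfies the hypothesis of Lemma~\ref{lem:key}, and $\ip{\pi}{g-\log\pi}>R+\delta$. Let
\[
\calA:=\big\{z^n:\ \pi^n(z^n)\le\e^{g_n(z^n)-n(R+\delta)}\big\}.
\]
Under $\pi^n$, the variables $g(Z_i)-\log\pi(Z_i)$ are i.i.d.\ and bounded, with mean greater than $R+\delta$. Hoeffding's inequality therefore gives $\pi^n(\calA^c)\le\e^{-c'n}$ for some $c'>0$. Using $\min\{a,b\}\le a^{1-t}b^t$ on $\calA$, and then \eqref{eq:key}, we get
\begin{align*}
1-|P-\pi^n|&\le\pi^n(\calA^c)+\sum_{z^n\in\calA}P(z^n)^{1-t}\pi^n(z^n)^t\\
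&\le\e^{-c'n}+\e^{-nt(R+\delta)}N^t\\
&\le\e^{-c'n}+\e^{-nt\delta}.
\end{align*}
Take $c=\min\{c',t\delta\}$.
\end{IEEEproof}

\section{Converse Proof of Theorem \ref{thm:main}}\label{sec:conv}

There is nothing to prove for $s=-1$.

\subsection{The Case $s\in(-1,0]$}\label{sec:low}

Consider a code of rate $R<\CW$, and let $\alpha\in(0,\frac12]$. For $a,b\ge0$ we have $a^\alpha b^{1-\alpha}\le\min\{a,b\}^\alpha(a+b)^{1-\alpha}$. By H\"older's inequality and Theorem~\ref{thm:tv},
\[
\sum_{z^n}P(z^n)^\alpha\pi^n(z^n)^{1-\alpha}\le\big(1-|P-\pi^n|\big)^\alpha\,2^{1-\alpha}\le2\e^{-\alpha cn}.
\]
Hence $\liminf_n\frac1nD_\alpha(P\|\pi^n)\ge\frac{\alpha c}{1-\alpha}>0$ for every sequence of such codes. By monotonicity, this lower limit is positive at every positive order. Thus $\widetilde T_{1+s}(\pi)\ge\CW$ for all $s>-1$.

\subsection{The Case $s\in(0,1]$}\label{sec:high}

Here the following lemma takes the place of Lemma~\ref{lem:key}. The distribution $Q$ in its proof is Yu's opposite-order coupling~\cite[Lemma~1 and Remark~2]{Yu26}.

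\begin{lem}\label{lem:couple}
Let $s>0$, and suppose that $g:\calZ\to\bbR$ satisfies $\ip{\mu}{g}\le\psi_s(\mu)$ for all $\mu\in\calK_\pi$. Then every distribution $S=S_{X^n}\times S_{Y^n}$ supported in $\supp(\pi^n)$ satisfies
\[
D_{1+s}(S\|\pi^n)\ge\ip{S}{g_n}.
\]
\end{lem}

\begin{IEEEproof}
Expand $S_{X^n}$ forwards and $S_{Y^n}$ backwards:
\[
S(z^n)=\prod_{i=1}^n\mu_i(z_i),\qquad\mu_i(z_i):=S(x_i|x^{i-1})\,S(y_i|y_{i+1}^n).
\]
Conditional distributions given null events are fixed arbitrarily. The distribution $\mu_i$ is a function of $u_i:=(x^{i-1},y_{i+1}^n)$. If $S(u_i)>0$, then $\mu_i$ is the conditional distribution of $Z_i$ given $U_i=u_i$ under $S$, and so $\mu_i\in\calK_\pi$. In that case let $\nu_i\in\calC(\mu_i)$ attain $\psi_s(\mu_i)$. Otherwise let $\nu_i=\mu_i$. Define
\[
Q(z^n):=\prod_{i=1}^n\nu_i(z_i).
\]
Since $\supp(\nu_i)\subseteq\supp(\mu_i)$, the function $Q$ vanishes wherever $S$ does.

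The variable $y_1$ occurs only in the first factor of $Q$, and summing over it turns that factor into $S(x_1)$. After this, $y_2$ occurs only in the second factor, and summing over it turns that factor into $S(x_2|x_1)$. Continue up to $y_{i-1}$, and sum over $x_n,x_{n-1},\dots,x_{i+1}$ in the same way from the other end. The result is
\[
Q(u_i,z_i)=S(x^{i-1})\,\nu_i(z_i)\,S(y_{i+1}^n).
\]
Thus $Q$ is a probability distribution, $U_i$ has the same distribution under $Q$ as under $S$, and under $Q$ the conditional distribution of $Z_i$ given $U_i$ is $\nu_i$. By Jensen's inequality,
\begin{align*}
D_{1+s}(S\|\pi^n)&\ge\frac1s\log\E_Q\Big[\Big(\frac{S(Z^n)}{\pi^n(Z^n)}\Big)^s\frac{S(Z^n)}{Q(Z^n)}\Big]\\
&\ge\sum_{i=1}^n\E_Q\Big[\log\frac{\mu_i(Z_i)}{\pi(Z_i)}-\frac1s\log\frac{\nu_i(Z_i)}{\mu_i(Z_i)}\Big]\\
&=\sum_{i=1}^n\E_S\big[\psi_s(\mu_i)\big]\ \ge\ \sum_{i=1}^n\E_S\big[\ip{\mu_i}{g}\big]\ =\ \ip{S}{g_n}.
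\end{align*}
\end{IEEEproof}

Now take codes of rate $R$ with $\frac1nD_{1+s}(P\|\pi^n)\to0$. For large $n$ the divergence is finite, so every $P_m$ is supported in $\supp(\pi^n)$. Fix $r<\Gamma_{1+s}$, and let $g$ be given by Lemma~\ref{lem:sep} for $F=\psi_s$ on $\calK_\pi$. The pointwise bound $P^{1+s}\ge N^{-1-s}\sum_mP_m^{1+s}$, Lemma~\ref{lem:couple} and Jensen's inequality give
\[
\e^{sD_{1+s}(P\|\pi^n)}\ge N^{-s}\cdot\frac1N\sum_m\e^{s\ip{P_m}{g_n}}\ge N^{-s}\e^{s\ip{P}{g_n}}.
\]
With $\bar P:=\frac1n\sum_iP_{Z_i}$, it follows that
\begin{equation}
R+\frac1nD_{1+s}(P\|\pi^n)\ge\ip{\bar P}{g}.\label{eq:high}
\end{equation}
Subadditivity and concavity of entropy give $D(\bar P\|\pi)\le\frac1nD(P\|\pi^n)$. The right side is at most $\frac1nD_{1+s}(P\|\pi^n)$, which tends to zero. So $\bar P\to\pi$, and \eqref{eq:high} yields $R\ge\ip{\pi}{g}>r$. As $r<\Gamma_{1+s}$ was arbitrary, $\widetilde T_{1+s}(\pi)\ge\Gamma_{1+s}$.

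\section{Conclusion and Future Work}

For finite alphabets, the R\'enyi common information is $\CW$ at orders in $(0,1]$ and $\Gamma_{1+s}$ at orders $1+s\in(1,2]$. Both converses take a linear bound on one-letter product distributions and apply it to one message at a time.

The constant $t$ in Lemma~\ref{lem:key} comes from compactness, and we have not tried to optimize it. It would be interesting to know whether optimizing over all pairs $(t,g)$ that satisfy \eqref{eq:one} gives the exact strong converse exponent. An extension to infinite alphabets would need a substitute for compactness in Lemmas~\ref{lem:sep} and~\ref{lem:key}.

\appendices

\section{Achievability Proof of Theorem \ref{thm:main}}\label{app:ach}

\subsection{A Random Coding Bound and the Case $s\in[-1,0]$}\label{app:low}

The following bound is from~\cite{YT19}; see also~\cite{Hayashi}. We include its proof.

\begin{lem}\label{lem:cover}
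Let $Q$ be a distribution of $(W^n,Z^n)$ under which $X^n-W^n-Y^n$ is a Markov chain and $Z^n\in\supp(\pi^n)$ almost surely. For every $t\in(0,1]$ and $N\ge1$, some code of size $N$ satisfies
\[
\e^{tD_{1+t}(P\|\pi^n)}\le\E_Q\Big[\Big(\frac{Q(Z^n)}{\pi^n(Z^n)}\Big)^t\Big]+N^{-t}\,\E_Q\Big[\Big(\frac{Q(Z^n|W^n)}{\pi^n(Z^n)}\Big)^t\Big].
\]
\end{lem}

\begin{IEEEproof}
Draw $W^n(1),\dots,W^n(N)$ independently from $Q_{W^n}$, and put $P_m=Q(\cdot|W^n(m))$. Fix $z^n\in\supp(\pi^n)$ and write $\xi_m=P_m(z^n)$. By symmetry, subadditivity of $u\mapsto u^t$, independence and Jensen's inequality,
\begin{align*}
\E\big[P(z^n)^{1+t}\big]=\E\big[\xi_1P(z^n)^t\big]&\le\E[\xi_1]\,\E\Big[\Big(\frac1N\sum_{m\ge2}\xi_m\Big)^t\Big]+N^{-t}\E\big[\xi_1^{1+t}\big]\\
&\le Q(z^n)^{1+t}+N^{-t}\E\big[\xi_1^{1+t}\big].
\end{align*}
Multiply by $\pi^n(z^n)^{-t}$ and sum over $z^n$. The claimed bound holds on average, and hence for some code.
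\end{IEEEproof}

Given a decomposition of $\pi$, put
\[
\rho(w,z):=\lambda_w\mu_w(z),\qquad\ell(w,z):=\log\frac{\mu_w(z)}{\pi(z)}\quad\text{on }\supp(\rho).
\]
Let $R>\CW$, and use a decomposition attaining $\CW$. Then $\ip{\rho}{\ell}=\CW<R$, so $\kappa:=\ip{\rho}{\e^{t(\ell-R)}}<1$ for some small $t\in(0,1]$. Lemma~\ref{lem:cover} with $Q=\rho^n$ gives codes of rate $R$ with $\e^{tD_{1+t}(P\|\pi^n)}\le1+2\kappa^n$. Therefore, for all $s\le0$,
\[
D_{1+s}(P\|\pi^n)\le D_{1+t}(P\|\pi^n)\le\frac{2\kappa^n}{t}.
\]

For $s=-1$, let every $P_m$ be uniform on $\calZ^n$. Then $D_0(P\|\pi^n)=0$ at any rate.

\subsection{The Case $s\in(0,1]$}

Let $R>\Gamma_{1+s}$, and define $\rho$ and $\ell$ from a decomposition attaining $\Gamma_{1+s}$. For distributions $V$ on $\supp(\rho)$, put
\[
J(V):=\ip{V}{\ell}-\frac1sD(V\|\rho),\qquad
\calB_\delta:=\big\{V:\ |V_{WX}-\rho_{WX}|\le\delta,\ |V_{WY}-\rho_{WY}|\le\delta\big\}.
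\]
The elements of $\calB_0$ are the distributions $\lambda_w\nu_w(z)$ with $\nu_w\in\calC(\mu_w)$, so $\max_{\calB_0}J=\Gamma_{1+s}$. The function $J$ is continuous, and the compact sets $\calB_\delta$ decrease to $\calB_0$. We can therefore fix $\delta>0$ with $R':=\max_{\calB_\delta}J<R$.

Let $\calE_0$ be the set of sequences $(w^n,z^n)\in\supp(\rho^n)$ whose type lies in $\calB_\delta$. By Hoeffding's inequality, $\epsilon_n:=1-\rho^n(\calE_0)$ tends to zero exponentially fast. Take $n$ so large that $\epsilon_n<\frac12$. There are at most $(n+1)^d$ types, where $d=|\supp(\rho)|$, and the sequences of type $V$ have total probability at most $\e^{-nD(V\|\rho)}$~\cite[Ch.~2]{CK}. Hence
\begin{equation}
\E_{\rho^n}\big[1_{\calE_0}\,\e^{s\ell_n}\big]\le(n+1)^d\e^{nsR'}.\label{eq:types}
\end{equation}

Form $\calE$ from $\calE_0$ by deleting all sequences for which $\rho^n(\calE_0|w^n)<\frac12$. For such $w^n$ we have $\rho^n(\calE_0|w^n)\le\rho^n(\calE_0^c|w^n)$, so the deleted mass is at most $\epsilon_n$. Let $Q=\rho^n(\cdot|\calE)$. For fixed $w^n$, membership in $\calE$ places separate conditions on $x^n$ and on $y^n$. Thus $X^n-W^n-Y^n$ is still a Markov chain under $Q$. Moreover,
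\[
Q\le\frac{\rho^n}{1-2\epsilon_n},\qquad Q_{Z^n}\le\frac{\pi^n}{1-2\epsilon_n},\qquad\frac{Q(z^n|w^n)}{\pi^n(z^n)}\le2\e^{\ell_n(w^n,z^n)}\quad\text{on }\calE .
\]
Lemma~\ref{lem:cover} with $t=s$, together with \eqref{eq:types}, now gives codes of rate $R$ with
\[
\e^{sD_{1+s}(P\|\pi^n)}\le\frac{1+4(n+1)^d\e^{-ns(R-R')}}{1-2\epsilon_n}.
\]
The right side tends to $1$ exponentially fast, as required.

\section{Continuity of $\psi_s$}\label{app:cont}

For $\nu\in\calC(\mu)$ we have $\ip{\nu}{\log\mu}=-H(\mu)$. So the objective in \eqref{eq:psi} equals
\[
-\ip{\nu}{\log\pi}+\frac1sH(\nu)-\frac{1+s}{s}H(\mu),
\]
which is uniformly continuous on pairs of distributions supported in $\supp(\pi)$. Let $\mu=p\times q$ and $\mu'=p'\times q'$ lie in $\calK_\pi$, and let $(X,Y)\sim\nu\in\calC(\mu)$. Pass $X$ through the kernel of a maximal coupling of $p$ with $p'$, and $Y$ through that of $q$ with $q'$. The result has a distribution $\nu'\in\calC(\mu')$ with $|\nu-\nu'|\le|p-p'|+|q-q'|$. The same holds with $\mu$ and $\mu'$ exchanged. Hence $\psi_s(\mu')\to\psi_s(\mu)$ as $\mu'\to\mu$.

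\section{Proof of Corollary \ref{cor:equal}}\label{app:cor}

Taking $\nu=\mu$ in \eqref{eq:psi} gives $\psi_s(\mu)\ge D(\mu\|\pi)$. We claim that equality holds exactly when $\pi$ has rank one on $\supp(\mu)$.

If it has rank one, then $\log(\mu/\pi)$ has the form $a(x)+b(y)$ on $\supp(\mu)$. Its mean is then the same for all $\nu\in\calC(\mu)$, so $\nu=\mu$ is optimal. If not, the rectangle contains four points with $\pi(x,y)\pi(x',y')<\pi(x,y')\pi(x',y)$. Form $\nu$ from $\mu$ by adding a small mass $\eta$ at $(x,y)$ and $(x',y')$ and removing it at $(x,y')$ and $(x',y)$. The first term in \eqref{eq:psi} grows by a positive multiple of $\eta$, while $D(\nu\|\mu)=O(\eta^2)$. This proves the claim.

Every decomposition satisfies
\[
\sum_w\lambda_w\psi_s(\mu_w)\ge\sum_w\lambda_wD(\mu_w\|\pi)\ge\CW .
\]
Since the minimum in \eqref{eq:Gamma} is attained, $\Gamma_{1+s}=\CW$ if and only if some decomposition makes both inequalities tight. With Theorem~\ref{thm:main}, this is the stated criterion.

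Finally, let $\pi$ have full support. It suffices to show that all components of a decomposition attaining $\CW$ have full support, for then the criterion says that $\pi$ is a product. Suppose that a marginal of some component has a zero entry. Mix each marginal of each $\mu_w$ with the uniform distribution, giving the latter weight $\eta$, and call the resulting product $\mu_w^\eta$. As $\pi$ has full support, $\sum_w\lambda_w\mu_w^\eta\le(1+L\eta)\pi$ for a constant $L$. So the components $\mu_w^\eta$, with weights $\lambda_w/(1+L\eta)$, can be completed to a decomposition of $\pi$ by adding point masses. In the average entropy of the components, each zero entry of a marginal yields a gain of order $\eta\log(1/\eta)$, and all other changes are $O(\eta)$. For small $\eta$ this contradicts optimality in \eqref{eq:decomp}.

\end{document}
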